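# Constant Margins and Persistent Spikes at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of gradient descent at the Edge of Stability derives convergence rates from lower bounds on a cumulative margin. It obtains such bounds, which decay with the horizon, from a condition that forces the loss down every $k$ steps. We study how far these results can be improved. For losses that are real analytic, or $C^3$ and semi-algebraic, and trajectories in a fixed compact set, we show that the decay is confined to finitely many step sizes. At every other step size, the $k$-step condition gives a margin with a positive limit, convergence of the iterates, and the last-iterate rate $o(1/t)$ for the squared gradient and for the distance of the loss to its limit. The critical set may be singular. We then show that the margin alone guarantees no fixed polynomial last-iterate rate. For every $\varepsilon>0$, we construct a polynomial least-squares loss in four parameters with the following property. For each step size, an open set of initializations converges to a global minimizer with a margin that has a positive limit, yet the loss exceeds $t^{-\varepsilon}$ infinitely often. On these trajectories the wait for the next loss improvement exceeds $t^{1-\varepsilon}$ infinitely often, so the $k$-step condition fails for every $k$.

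## 1 Introduction

The classical theory of gradient descent (GD) relies on a loss decrease proportional to the squared gradient at every step. At the *Edge of Stability* (EoS), the top Hessian eigenvalue hovers near $2/\eta$ and this decrease is lost (Cohen et al., 2021). Anonymous (2026) proposes to replace it by an average. Writing $g_t$ for the gradient at step $t$, the *cumulative margin* of that paper satisfies

$$M^g_{s:T}=\frac{f(x_s)-f(x_T)}{\eta\sum_{t=s}^{T-1}\|g_t\|^2}. \tag{1}$$

With $N=T-s$, a bound $M^g_{s:T}\ge cN^{-\beta}$ gives the rate $N^{-(1-\beta)}$ for the best and the average squared gradient (their Theorem 1). A $k$-step condition $(C^k_m)$ supplies $\beta=m/(m+1)$. For $k=2$ the bound improves to $\beta=(m-1)/m$, with a logarithmic loss at $m=1$ (their Theorem 2). This leads to two questions: *does the margin have to decay, and does a good margin say anything quantitative about the current iterate?*

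We answer the first question for analytic or $C^3$ semi-algebraic losses on a compact set. Outside a finite set of step sizes, $(C^k_m)$ implies that the margin has a positive limit, whatever $k$ and $m$ are (Theorem 1 and Corollary 2). This is the best possible order. Moreover, the iterates converge and $\|g_t\|^2=o(1/t)$. The exceptional step sizes correspond to critical values of the Hessian eigenvalues along the critical set. A separation between critical and subcritical step sizes was known near nondegenerate manifolds of flat minima (MacDonald et al., 2025; MacDonald & Vidal, 2026). Our result assumes descent over blocks, or a weaker substitute, and makes no nondegeneracy assumption.

The answer to the second question is negative. Theorem 3 constructs polynomial losses for which the margin has a positive limit and the best loss is $o(1/t)$, while the loss keeps returning to height $t^{-\varepsilon}$ for an arbitrarily small prescribed $\varepsilon$. This happens at every step size, from an open set of initializations. Hence the averaged guarantee of Anonymous (2026) has no last-iterate version with a fixed exponent, even for polynomials in four variables. The example also shows that no choice of $k$ makes $(C^k_m)$ necessary for a constant margin.

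## 2 From Block Descent to a Constant Margin

### 2.1 Theoretical setting

We consider

$$x_{t+1}=x_t-\eta g_t,\qquad g_t:=\nabla f(x_t).$$

We call $f:\mathbb R^d\to\mathbb R$ *tame* if it is real analytic, or $C^3$ and semi-algebraic. This covers squared and cross-entropy losses of networks with analytic activations. It does not cover ReLU networks. We write $a\asymp b$ when $a/b$ lies between two positive constants.

Along a trajectory, condition $(C^k_m)$ requires a Hessian bound $L$ on the segments $[x_t,x_{t+k}]$ and, for some $c>0$,

$$\Big\langle g_t,\sum_{j<k}g_{t+j}\Big\rangle-\frac{\eta L}{2}\Big\|\sum_{j<k}g_{t+j}\Big\|^2\ge c\Big(\sum_{j<k}\|g_{t+j}\|^2\Big)^{m+1}.$$

We only use the following consequence of Taylor's theorem:

$$f(x_t)-f(x_{t+k})\ge \eta c\,\|g_t\|^{2m+2}. \tag{2}$$

If $f$ is tame, the trajectory is bounded and $g_t\to0$, then $f(x_t)$ has a limit $f_\infty$ (Appendix B.2). In that case we put $F_t:=f(x_t)-f_\infty$.

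**Definition 1.** *A trajectory has* block descent *if, for some $k\ge1$, $f(x_{t+k})\le f(x_t)$ for all large $t$. A bounded trajectory with $g_t\to0$ has* bounded overshoot *if, for some $C$ and all large $t$,*

$$\sup_{r\ge t}|F_r|\le C\big(|F_t|+\|g_t\|^2\big). \tag{3}$$

For bounded trajectories with $g_t\to0$, block descent implies (3). Indeed, it gives $F_t\ge0$ and

$$\sup_{r\ge t}F_r=\max_{j<k}F_{t+j}\le F_t+C\|g_t\|^2.$$

The last step uses $\|g_{t+1}\|\le C\|g_t\|$ and $|F_{t+1}-F_t|\le C\|g_t\|^2$.

### 2.2 Convergence outside a finite set of step sizes

**Theorem 1.** *Let $f$ be tame and $K\subset\mathbb R^d$ compact. There is a finite set $E\subset(0,\infty)$ such that, for every $\eta\notin E$, every GD trajectory in $K$ with $g_t\to0$ and bounded overshoot satisfies:*

*(i) $x_t$ converges, $\sum_t\|g_t\|^2<\infty$, and $\sum_t\|x_{t+2}-x_t\|<\infty$;*

*(ii) $|F_t|+\|g_t\|^2=o(1/t)$;*

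*(iii) for every $s$ with $F_s>0$, the margin $M^g_{s:T}$ has a positive limit as $T\to\infty$.*

*If $f$ is semi-algebraic, $E$ can be chosen independently of $K$.*

*Proof sketch:* The midpoints of consecutive iterates feel two forces. One is the gradient at the midpoint. The other has size $\|g_t\|^2$ and lowers the eigenvalue that sits at $2/\eta$. We split the critical set into finitely many manifolds such that, near each of them, the first force is almost normal to it. For $\eta\notin E$, the second force has a nonzero tangential component. A potential whose increment does not involve the Hessian shows that the length of the midpoint path is at most a constant times $\sum\|g_t\|^2$, up to a vanishing error. The tangential effect of the first force is therefore negligible. Each oscillation then lowers the eigenvalue by an amount that is not recovered, and this bounds $\sum\|g_t\|^2$. The full proof is in Appendix B.

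**Corollary 2.** *Let $f$, $K$ and $E$ be as in Theorem 1. Consider a trajectory in $K$ with $\eta\notin E$ and $g_s\ne0$. Assume one of the following:*

*(a) $(C^k_m)$ holds for all $t\ge s$, for some $k$ and $m$;*

*(b) the trajectory has block descent, satisfies the PL inequality $\|g_t\|^2\ge2\mu(f(x_t)-\inf f)$ for some $\mu>0$ and all $t\ge s$, and $\limsup_{T\to\infty}(T-s)M^g_{s:T}=\infty$.*

*Then conclusions (i) and (ii) hold, and $M^g_{s:T}$ has a positive limit.*

Part (a) replaces the decaying bounds in Theorem 2 of Anonymous (2026) by a constant. In the setting of part (b), any bound $M^g_{s:T}\ge cN^{-\beta}$ with $\beta<1$ improves to $\beta=0$.

**Remark 1 (Sharpness).** *The set $E$ cannot be removed. For $f=\frac12(w_1w_2-1)^2$, the construction in Appendix B.1 allows $E=\{1,2\}$. At $\eta=1$, the trajectory in Proposition 4(1) of Anonymous (2026) satisfies $(C^2_1)$, and the size of its residual follows the two-step recursion $b^+=b-2b^3+b^4$. Thus $\|g_t\|^2\asymp1/t$ and the margin is of order $1/\log N$. The exponent for the loss in (ii) is also optimal: for $f(x)=x^{2n}$ with $n\ge2$, any $\eta$ and small $x_0\ne0$, one has $F_t\asymp t^{-n/(n-1)}$.*

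## 3 A Network with Constant Margin and Persistent Spikes

We now show that a constant margin cannot take the place of bounded overshoot in Theorem 1(ii). For an integer $n\ge7$ and $x=(\xi,\sigma,v,z)\in\mathbb R^4$, let

$$f_n(x)=\tfrac12\,\xi^2(\sigma-v-z)^2+\tfrac12R(v,z)^2,$$

$$R(v,z)=\frac2n z^n+z^{n-1}v+\kappa\Big(\frac14z^{n-7}v^4-\frac12z^{n-3}v^2\Big). \tag{4}$$

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. For every $n\ge7$ and every $\eta>0$, there is a nonempty open set $\mathcal U\subset\mathbb R^4$ such that GD on $f_n$ from any $x_0\in\mathcal U$ satisfies:*

*(i) $x_t$ converges to a global minimizer of sharpness $2/\eta$, and for every $s$ the margin $M^g_{s:T}$ has a positive limit;*

*(ii) as $t\to\infty$,*

$$\min_{r\le t}f_n(x_r)\asymp t^{-n/(n-1)},\qquad \sup_{r\ge t}f_n(x_r)\asymp\sup_{r\ge t}\|g_r\|^2\asymp t^{-2/(n-1)};$$

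*(iii) for some $c>0$ and infinitely many $t$,*

$$f_n(x_{t+i})>f_n(x_t)\qquad\text{for all }1\le i\le c\,t^{1-1/(2n-2)}.$$

Taking $n>1+2/\varepsilon$ gives the statements in the abstract. By (iii), inequality (2) fails infinitely often for every $k$. For comparison, Proposition 5 of Anonymous (2026) tunes the loss to a given $k$ and produces one wait of that length. Here a single loss produces infinitely many waits of unbounded length.

*Proof sketch:* The trajectory alternates between long quiet phases and short bursts. In a quiet phase $\xi$ is negligible, and descent on $R^2$ raises the curvature in the $\xi$ direction from below $2/\eta$ to above it. A burst begins once the growth of $\xi$ has made up for its earlier decay. The burst reflects the curvature about the threshold and pushes $(v,z)$ back uphill. The terms multiplied by $\kappa$ act like the damping of a van der Pol oscillator: they amplify small bursts and weaken large ones. This locks the burst amplitude at order $z^2$. The spikes therefore have height $z^4$, while the loss between them is $z^{2n}$ and $z\asymp t^{-1/(2n-2)}$. The full proof is in Appendix C.

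**Remark 2.** *The function $f_n$ is the squared loss of a two-head polynomial network with target zero. The first head is a two-layer linear network with output weight $\xi$, hidden weights $(\sigma,v,z)$ and input $(1,-1,-1)$. The second head shares the weights $v,z$ and outputs $R$.*

## 4 Discussion and Future Work

For tame losses on a compact set, and outside finitely many step sizes, the indices $k$ and $m$ do not affect the order of the margin. The block condition then carries information that the margin does not: it gives the last-iterate rate $o(1/t)$, whereas a constant margin is compatible with arbitrarily small exponents.

Our results are asymptotic, and the constants may deteriorate as $\eta$ approaches $E$. They do not conflict with the power laws that Anonymous (2026) fits on finite windows. They do restrict how such a law could continue forever. For a tame loss with bounded weights, vanishing gradients and $\eta\notin E$, it would require unbounded overshoot.

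Two questions remain. First, we do not know whether bounded overshoot can be dropped from parts (i) and (iii) of Theorem 1. Theorem 3 shows only that it cannot be dropped from part (ii). Second, Theorem 3 concerns exact GD, in which $\xi$ becomes extremely small between bursts. It does not describe the effect of rounding or mini-batch noise.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified, and no numerical experiments were run.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Anonymous. From the edge of stability to convergence theory. Submission to ICLR 2027, 2026.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

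J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In *ICLR*, 2021.

J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. In *ICLR*, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

J. Guckenheimer and P. Holmes. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

K. Kurdyka and A. Parusiński. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris, Série I*, 318:129–133, 1994.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.

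E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois Journal of Mathematics*, 42(2):347–356, 1998.

L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. In *NeurIPS*, 2025.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.

V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 125(5):1715–1755, 2015.

# Appendix

## A Related Work

**Convergence rates at EoS.** The cumulative margin and condition $(C^k_m)$ are due to Anonymous (2026). The telescoping identity behind (1) also appears in Litman (2026). MacDonald et al. (2025) and MacDonald & Vidal (2026) prove linear convergence below a critical step size and polynomial convergence at it. They assume a regular solution manifold, a simple top eigenvalue and a nondegenerate minimum of the sharpness, among other conditions. Their theorems need no descent hypothesis and give finer rates in that setting. Theorem 1 allows singular critical sets, multiple eigenvalues and limits that are not minimizers.

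**Łojasiewicz arguments.** Absil et al. (2005) prove convergence of the iterates for analytic losses under a strong descent condition. For constant-step GD, that condition is a uniform positive lower bound on every one-step margin, which fails at the EoS. Tadić (2015) treats gradient errors that obey a prescribed decay condition. Lemma 5 adapts the concave reparametrization of this literature to a forcing term whose decay rate is unknown.

**Self-stabilization and spikes.** The sharpness-reducing force of size $\|g_t\|^2$ was identified by Damian et al. (2023) and underlies the central flow of Cohen et al. (2025). We take the edge coupling $\mathcal A$ from Litman (2026). The midpoint description is that of rod flow; see Regis & Chewi (2026). A single burst in our example is a catapult (Lewkowycz et al., 2020), and its equations are those of the self-stabilization model of Damian et al. with negligible sharpening. The calculation in Lemma 7 follows the classical averaging of the van der Pol oscillator (Guckenheimer & Holmes, 1983). Our contribution in Theorem 3 is a loss on which these bursts sustain themselves along a convergent trajectory, with exact exponents.

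## B Proofs for Section 2

### B.1 The exceptional set

Let $B=\mathbb R^d$ if $f$ is semi-algebraic. Otherwise let $B$ be an open ball containing $K$. Write $H=\nabla^2f$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. On $B$, the functions $f$ and $\lambda_i$ are definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996). We use three standard facts.

**(G1)** A definable $C^1$ function on a definable $C^1$ manifold has finitely many critical values. Indeed, its critical set is a finite union of connected $C^1$ manifolds, and the function is constant on each.

**(G2)** If $\phi$ is tame and vanishes on a compact set of its critical points, then $|\phi|^\theta\le C\|\nabla\phi\|$ near that set, for some $C$ and $\theta\in[\frac12,1)$. This is the Łojasiewicz inequality (Bolte et al., 2007), made uniform by compactness.

**(G3)** Given finitely many definable subsets of $B$, there is a partition of $B$ into finitely many connected definable $C^1$ manifolds, called strata, such that each given set is a union of strata and the following hold (Kurdyka & Parusiński, 1994; Loi, 1998).

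- If a stratum $\Sigma$ meets the closure of a different stratum $\Sigma'$, then $\dim\Sigma<\dim\Sigma'$.
- If $f$ is constant on $\Sigma$, $p\in\Sigma$ and $\tau\in T_p\Sigma$, then

$$\langle\tau,\nabla f(x)\rangle=o(\|\nabla f(x)\|)\qquad\text{as }x\to p. \tag{5}$$

Property (5) is Thom's condition $(a_f)$ for $x$ in the open strata. It extends to all $x$ because these strata are dense and $\nabla f$ is continuous.

Apply (G3) to the sets $\{\nabla f=0\}$ and $\{\lambda_i=\lambda_{i+1}\}$, $i<d$. Call a stratum *critical* if $\nabla f$ vanishes on it. The function $f$ is constant on each critical stratum. The eigenvalue multiplicities are constant on every stratum $\Sigma$, so $\lambda_i$ and its spectral projector $P$ are $C^1$ on $\Sigma$. Differentiating $HP=\lambda_iP$ along $\tau\in T_p\Sigma$ and multiplying by $P$ gives

$$\nabla^3f(p)[e,e,\tau]=\langle\nabla_\Sigma\lambda_i(p),\tau\rangle\,\|e\|^2\qquad\text{whenever }H(p)e=\lambda_i(p)e. \tag{6}$$

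Define

$$E:=\{\eta>0:\ 2/\eta\text{ is a critical value of }\lambda_i|_\Sigma\text{ for some }i\text{ and some critical stratum }\Sigma\}.$$

Values taken on zero-dimensional strata count as critical. By (G1), $E$ is finite.

Only the critical strata are used below. For the example in Remark 1, one can take the origin and the two branches of the hyperbola $w_1w_2=1$. The positive eigenvalue is $1$ at the origin and $w_1^2+w_2^2$ on the hyperbola, which gives $E=\{1,2\}$.

### B.2 A potential for the midpoints

Fix a trajectory in $K$ with $g_t\to0$. Its steps tend to zero, so its limit set $\omega$ is a compact connected set of critical points. By (G1), $f$ is constant on $\omega$, and hence $f(x_t)$ converges. Subtract a constant so that $f_\infty=0$. Put

$$\epsilon_t:=\|g_t\|,\qquad S_t:=g_t+g_{t+1},\qquad u_t:=\|S_t\|,\qquad w_t:=\tfrac12(x_t+x_{t+1}).$$

Then $u_t=O(\epsilon_t)$, $x_{t+2}=x_t-\eta S_t$ and $w_{t+1}=w_t-\frac\eta2S_t$. Define

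$$\mathcal A(x,y):=f(x)+f(y)-\frac{\|x-y\|^2}{2\eta},\qquad \mathcal A_t:=\mathcal A(x_t,x_{t+1}),\qquad \Lambda_t:=4f(w_t)-\mathcal A_t.$$

Direct differentiation gives $\nabla\mathcal A(x_t,x_{t+1})=(0,S_t)$.

**Lemma 4.** *As $t\to\infty$,*

$$S_t=2\nabla f(w_t)+\tfrac{\eta^2}{4}\nabla^3f(w_t)[g_t,g_t,\cdot]+o(\epsilon_t^2), \tag{7}$$

$$\Lambda_{t+1}-\Lambda_t=-\tfrac\eta2u_t^2+O(\epsilon_t^2u_t), \tag{8}$$

$$\Lambda_t=2F_t-\tfrac\eta2\epsilon_t^2+O(\epsilon_t^3). \tag{9}$$

*Proof.* All Taylor remainders are uniform on the convex hull of $K$. Adding the expansions of $\nabla f$ at $w_t\pm\frac\eta2g_t$ gives (7).

Let $Q=\langle S_t,H(w_t)S_t\rangle$. By (7), $\nabla f(w_t)=\frac12S_t+O(\epsilon_t^2)$, so

$$f(w_{t+1})-f(w_t)=-\tfrac\eta4u_t^2+\tfrac{\eta^2}8Q+O(\epsilon_t^2u_t).$$

By symmetry, $\mathcal A_{t+1}=\mathcal A(x_t-\eta S_t,x_{t+1})$. We expand in the first argument, in which the gradient vanishes, and obtain

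$$\mathcal A_{t+1}-\mathcal A_t=-\tfrac\eta2u_t^2+\tfrac{\eta^2}2Q+O(\epsilon_t^2u_t).$$

Subtracting this from four times the previous identity cancels $Q$ and proves (8).

Finally, let $Q'=\langle g_t,H(x_t)g_t\rangle$. Up to $O(\epsilon_t^3)$,

$$f(w_t)=F_t-\tfrac\eta2\epsilon_t^2+\tfrac{\eta^2}8Q',\qquad F_{t+1}=F_t-\eta\epsilon_t^2+\tfrac{\eta^2}2Q'.$$

Since $\mathcal A_t=F_t+F_{t+1}-\frac\eta2\epsilon_t^2$, this gives (9). □

### B.3 The length of the midpoint path

**Lemma 5.** *Assume bounded overshoot. There are a constant $C_1$ and a sequence $\gamma_s\to0$ such that, for all large $s$ and all $T>s$,*

$$\sum_{t=s}^{T-1}u_t\le C_1\sum_{t=s}^{T-1}\epsilon_t^2+\gamma_s. \tag{10}$$

*Proof.* Apply (G2) to $f$ on $\omega$ and to $\mathcal A$ on $\{(p,p):p\in\omega\}$, and take the larger exponent $\theta$. Using (7), for large $t$ we have

$$|f(w_t)|^\theta\le C(u_t+\epsilon_t^2),\qquad|\mathcal A_t|^\theta\le Cu_t. \tag{11}$$

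In particular $\mathcal A_t=o(u_t)$, that is,

$$\tfrac\eta2\epsilon_t^2=F_t+F_{t+1}+o(u_t).$$

Since $F_{t+1}-F_t=O(\epsilon_t^2)$, this also gives $|F_t|\le C\epsilon_t^2+o(u_t)$.

Let $b_t:=2^{-t}+\sup_{r\ge t}|F_r|$, which is positive and decreases to zero. The last two estimates and (3) give

$$\epsilon_t^2\le Cb_t+o(u_t),\qquad b_t\le2^{-t}+C\epsilon_t^2+o(u_t). \tag{12}$$

Insert the first of these into (8) and (11). For large $t$,

$$\Lambda_{t+1}-\Lambda_t\le-\tfrac\eta4u_t^2+Cb_t^2, \tag{13}$$

and also $|\Lambda_{t+1}-\Lambda_t|\le C(u_t+b_t)^2$ and $|\Lambda_t|^\theta\le C(u_t+b_t)$. Because $2\theta\ge1$, every $y$ between $\Lambda_t$ and $\Lambda_{t+1}$ satisfies $|y|^\theta\le C(u_t+b_t)$.

For $b>0$ define

$$\Psi_b(\Lambda):=\int_0^\Lambda\frac{dy}{\max\{b,|y|^\theta\}}.$$

For $b=b_t$ and $y$ between $\Lambda_t$ and $\Lambda_{t+1}$, the integrand lies between $1/(C(u_t+b_t))$ and $1/b_t$. Hence (13) and the inequality $u^2/(u+b)\ge u-b$ give

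$$\Psi_{b_t}(\Lambda_{t+1})-\Psi_{b_t}(\Lambda_t)\le-\frac{c\,u_t^2}{u_t+b_t}+Cb_t\le-c\,u_t+C'b_t.$$

It remains to account for the change in $b_t$. With $\vartheta:=1/\theta-1>0$, we have

$$|\partial_b\Psi_b(\Lambda)|=b^{-2}\min\{|\Lambda|,b^{1/\theta}\}\le b^{\vartheta-1}.$$

Thus $|\Psi_{b_{t+1}}-\Psi_{b_t}|\le(b_t^\vartheta-b_{t+1}^\vartheta)/\vartheta$, and these bounds telescope. Also $|\Psi_b(\Lambda)|\le|\Lambda|^{1-\theta}/(1-\theta)$. Summation gives

$$c\sum_{t=s}^{T-1}u_t\le C'\sum_{t=s}^{T-1}b_t+\frac{b_s^\vartheta}{\vartheta}+\frac{2}{1-\theta}\sup_{r\ge s}|\Lambda_r|^{1-\theta}.$$

The last two terms vanish as $s\to\infty$. Substitute the second bound in (12) and absorb its $o(u_t)$ term into the left side. This proves (10). □

### B.4 The drift along a stratum

Assume $\eta\notin E$. Let $p\in\omega$ lie in the critical stratum $\Sigma$. If $\lambda_i(p)=2/\eta$ for some $i$, put $\tau_p:=\nabla_\Sigma\lambda_i(p)$. This vector does not depend on the choice of $i$, and it is nonzero by the definition of $E$. If $2/\eta$ is not an eigenvalue of $H(p)$, put $\tau_p:=0$.

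**Lemma 6.** *Assume bounded overshoot. For each $p\in\omega$ there are $\rho_p,C_p>0$ and a sequence $\gamma'_s\to0$ with the following property. If $s$ is large and $\|x_t-p\|<\rho_p$ for $s\le t<T$, then*

$$\sum_{t=s}^{T-1}(u_t+\epsilon_t^2)\le C_p\langle\tau_p,w_s-w_T\rangle+\gamma'_s. \tag{14}$$

*Proof.* Fix $\delta\in(0,1)$. The estimates below hold when $t$ is large and $x_t$ is close enough to $p$, both depending on $\delta$. Their constants do not depend on $\delta$.

Let $P$ be the orthogonal projector onto $\ker(2I-\eta H(p))$. We have $S_t=(2I-\eta\bar H_t)g_t$, where $\bar H_t$ is the mean of $H$ on $[x_t,x_{t+1}]$. Once $\|\bar H_t-H(p)\|\le\delta$, this gives $\|(I-P)g_t\|\le C(u_t+\delta\epsilon_t)$. Once also $\epsilon_t\le\delta$,

$$\epsilon_t\|(I-P)g_t\|\le C\delta(u_t+\epsilon_t^2). \tag{15}$$

Suppose $P\ne0$. By (6),

$$\nabla^3f(p)[g_t,g_t,\tau_p]=\|\tau_p\|^2\epsilon_t^2+O\big(\epsilon_t\|(I-P)g_t\|\big).$$

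By (5) and (7),

$$|\langle\tau_p,\nabla f(w_t)\rangle|\le\delta\|\nabla f(w_t)\|\le C\delta(u_t+\epsilon_t^2).$$

Now pair (7) with $\frac\eta2\tau_p$, and use (15) and the continuity of $\nabla^3f$:

$$\langle\tau_p,w_t-w_{t+1}\rangle=\tfrac{\eta^3}8\|\tau_p\|^2\epsilon_t^2+O\big(\delta(u_t+\epsilon_t^2)\big).$$

Consequently,

$$\epsilon_t^2\le C_2\langle\tau_p,w_t-w_{t+1}\rangle+C_3\delta(u_t+\epsilon_t^2). \tag{16}$$

If $P=0$, then $\tau_p=0$ and (16) is (15).

Choose $\delta$ with $C_3\delta(C_1+1)\le\frac12$, and choose $\rho_p$ accordingly. Summing (16) and applying (10) gives

$$\sum_{t=s}^{T-1}\epsilon_t^2\le2C_2\langle\tau_p,w_s-w_T\rangle+\gamma_s.$$

A second application of (10) proves (14). □

### B.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* **Convergence.** Suppose that $\omega$ contains more than one point. Fix $p\in\omega$ and take $\rho<\rho_p$ smaller than the distance from $p$ to some other point of $\omega$. Choose $s_j\to\infty$ with $x_{s_j}\to p$, and let $T_j$ be the first later time with $\|x_{T_j}-p\|\ge\rho$. The steps tend to zero, so along a subsequence $x_{T_j}\to p'\in\omega$ with $\|p'-p\|=\rho$. Since $\|w_T-w_s\|\le\frac\eta2\sum_{t=s}^{T-1}u_t$, passing to the limit in (14) gives

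$$\rho\le\tfrac\eta2C_p\langle\tau_p,p-p'\rangle. \tag{17}$$

In particular $\tau_p\ne0$. Thus $2/\eta$ is a Hessian eigenvalue at every point of $\omega$.

Now take $p\in\omega$ in a stratum $\Sigma$ of maximal dimension among those that meet $\omega$. By (G3), a small neighborhood of $p$ meets only $\Sigma$ and strata of larger dimension. Hence $p'\in\Sigma$ for small $\rho$. For every $i$ with $\lambda_i(p)=2/\eta$, inequality (17) then gives

$$\lambda_i(p')=\frac2\eta+\langle\tau_p,p'-p\rangle+o(\rho)<\frac2\eta$$

when $\rho$ is small. The other eigenvalues stay away from $2/\eta$ by continuity. So $2/\eta$ is not an eigenvalue at $p'\in\omega$, a contradiction. Therefore $x_t$ converges.

**Summability and margin.** Apply (14) at the limit point, with $s$ large and $T\to\infty$. It gives $\sum_t(u_t+\epsilon_t^2)<\infty$, which proves (i). Part (iii) follows from (1).

**Rates.** By (12), $\sum_tb_t<\infty$. Since $b_t$ is decreasing, $|F_t|\le b_t=o(1/t)$. Summing (13) from $t$ to infinity and using $\Lambda_r\to0$ gives

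$$-\Lambda_t\le C\sum_{r\ge t}b_r^2=O(b_t).$$

By (9), for large $t$ we have $\frac\eta4\epsilon_t^2\le2F_t-\Lambda_t\le Cb_t$. This proves (ii). □

*Proof of Corollary 2.* In case (a), inequality (2) gives block descent. Since $f$ is bounded on $K$, it also gives $\sum_t\|g_t\|^{2m+2}<\infty$, so $g_t\to0$. Finally, $F_s>F_{s+k}\ge0$.

In case (b), identity (1) and the hypothesis on the margin give $g_{t_j}\to0$ along some sequence $t_j\to\infty$. By the PL inequality, $f(x_{t_j})\to\inf f$. The next $k-1$ losses differ from $f(x_{t_j})$ by $O(\|g_{t_j}\|^2)$, so block descent gives $f(x_t)\to\inf f$. Every limit point is thus a minimizer, and $g_t\to0$. Since $g_s\ne0$, we have $F_s>0$.

In both cases Theorem 1 applies. □

## C Proofs for Section 3

Throughout this appendix, $r(V):=V^3-V$ and $a_*:=\sqrt{5/3}$.

### C.1 The limiting return map

For $(q,a)$ within distance $1/10$ of $(0,a_*)$, consider

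$$y'=1+\tfrac\kappa3r(V),\qquad V'=-1-\kappa r(V),\qquad y(0)=-a,\quad V(0)=q+a. \tag{18}$$

Note that $1.19<a<1.4$. At $\kappa=0$ the solution is $y(\tau)=\tau-a$ and $V=q-y$. We take $\kappa$ so small that $\kappa|r(V)|\le\frac12$ for $|V|\le5$, and that all these solutions exist on $[0,4]$ with $|y|,|V|\le4$.

The function $U(\tau):=\int_0^\tau y$ satisfies $\frac56\le U''\le\frac76$. For small $\kappa$ it has a unique positive zero $T=2a+O(\kappa)<3$. Define

$$\Pi(q,a)=(q_1,a_1):=\big(V(T)+y(T),\ y(T)\big).$$

**Lemma 7.** *There are $\kappa>0$ and a closed disc $D$, centered at $(0,a_*)$ and of radius at most $1/10$, such that $\Pi(D)\subset\operatorname{int}D$ and $2\le2T-2a_1\le3$ on $D$.*

*Proof.* Along (18),

$$(V+y)'=-\tfrac{2\kappa}3r(V),\qquad(y^2)'=2y+\tfrac{2\kappa}3\,y\,r(V).$$

Integrate over $[0,T]$ and use $U(T)=0$. Replacing the solution and $T$ by their values at $\kappa=0$ gives, uniformly in $(q,a)$,

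$$q_1-q=-\frac{2\kappa}3\int_{-a}^ar(q-y)\,dy+O(\kappa^2),\qquad a_1^2-a^2=\frac{2\kappa}3\int_{-a}^ay\,r(q-y)\,dy+O(\kappa^2).$$

The two integrals equal $2aq(q^2+a^2-1)$ and $\frac23a^3(1-3q^2-\frac35a^2)$. Hence $\Pi=\mathrm{id}+\kappa W+O(\kappa^2)$, where

$$W(q,a)=\Big(-\tfrac43aq\,(q^2+a^2-1),\ \ \tfrac29a^2\big(1-3q^2-\tfrac35a^2\big)\Big).$$

At $p_*=(0,a_*)$, the field $W$ vanishes and has Jacobian $\operatorname{diag}(-\frac89a_*,-\frac49a_*)$. We can therefore fix a disc $D$ of radius $\rho\le1/10$ on which $\langle W(p),p-p_*\rangle\le-c\|p-p_*\|^2$ for some $c>0$. For $p\in D$ and small $\kappa>0$,

$$\|\Pi(p)-p_*\|^2\le(1-2c\kappa)\rho^2+C\kappa^2<\rho^2.$$

The last claim follows from $2T-2a_1=2a+O(\kappa)$. □

We fix this $\kappa$ and $D$. Neither depends on $n$ or $\eta$.

### C.2 One cycle of gradient descent

Fix $n\ge7$ and $\eta>0$. Constants may now depend on both. Put

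$$h:=\sigma-v-z,\qquad h_*:=\sqrt{2/\eta},\qquad\alpha(z):=\frac{2\eta}{n}z^{2n-1}.$$

GD on (4) reads

$$\xi^+=(1-\eta h^2)\xi,\qquad\sigma^+=\sigma-\eta h\xi^2,$$

$$v^+=v+\eta h\xi^2-\eta R\,\partial_vR,\qquad z^+=z+\eta h\xi^2-\eta R\,\partial_zR. \tag{19}$$

To a point with $z>0$, attach the coordinates $a=(h_*-h)/(3z^2)$ and $q=v/z^2-a$. For $z_*>0$, the set

$$\mathcal U:=\Big\{0<z<z_*,\quad(q,a)\in\operatorname{int}D,\quad\tfrac14\alpha(z)^2<\xi^2<\alpha(z)^2\Big\}$$

is open and nonempty.

**Lemma 8.** *If $z_*$ is small enough, then for every $x_0\in\mathcal U$ there are times $0<t_1<t_2$ such that, with constants independent of $x_0$:*

*(a) $x_{t_2}\in\mathcal U$, $\ z_0^2\le z_0-z_{t_2}\le4z_0^2$, and $t_1\asymp t_2\asymp z_0^{3-2n}$;*

*(b) for $t\le t_2$, the quantities $z_t-z_0$, $v_t$ and $h_t-h_*$ are $O(z_0^2)$, and $\max_{t\le t_2}\xi_t^2\asymp z_0^4$;*

*(c) $\xi_t^2=O(z_0^{4n-2})$ for $t\le t_1$;*

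*(d) $f_n(x_{t_2})-f_n(x_{t_1})\ge c\,z_0^{2n+1}$.*

*Proof.* All $o(1)$ terms refer to $z_0\to0$ and are uniform in the other coordinates of $x_0\in\mathcal U$.

**Rescaling.** Put

$$\ell=z_0^2,\qquad\alpha=\alpha(z_0),\qquad\delta=\alpha/\ell\asymp z_0^{2n-3},\qquad\nu=6\eta h_*\ell\asymp z_0^2.$$

Then $\delta=o(\nu^2)$. Introduce

$$y=\frac{h-h_*}{3\ell},\qquad V=\frac v\ell,\qquad Z=\frac{z-z_0}\ell,\qquad X=\frac{\xi^2}{6\ell^2},\qquad e=\frac{\eta h\xi^2}{\ell}.$$

Initially $(y,V,Z)=(-a,q+a,0)$. We work in the box $|y|,|V|,X\le5$, $|Z|\le10$. There $R=\frac2nz_0^n(1+o(1))$, and differentiating (4) gives

$$\eta R\,\partial_vR=\alpha\big(1+\kappa r(V)+o(1)\big),\qquad\eta R\,\partial_zR=\alpha\big(2+o(1)\big). \tag{20}$$

Also $\eta h^2-1=1+\nu y+O(\nu^2)$ and $e=\nu X(1+O(\nu))\ge0$. Thus (19) becomes

$$\begin{aligned}X^+&=X\big(1+2\nu y+O(\nu^2)\big),&\qquad y^+&=y-e+\delta\big(1+\tfrac\kappa3r(V)+o(1)\big),\\ V^+&=V+e-\delta\big(1+\kappa r(V)+o(1)\big),&Z^+&=Z+e-\delta\big(2+o(1)\big).\end{aligned} \tag{21}$$

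**The quiet phase.** Let $t_1$ be the first time with $\xi_t^2\ge\alpha^2$. Before that time, $e=O(\alpha\delta)=o(\delta)$. For $t\le\min\{t_1,4/\delta\}$, the equations for $(y,V,Z)$ are therefore Euler's scheme for (18) and $Z'=-2$, with step $\delta$ and local error $o(\delta)$. By the discrete Gronwall inequality, the state stays in the box and

$$(y_t,V_t,Z_t)=\big(y(\delta t),V(\delta t),-2\delta t\big)+o(1).$$

Summing logarithms in the equation for $X$ gives

$$\log\frac{X_t}{X_0}=\frac{2\nu}{\delta}\big(U(\delta t)+o(1)\big),\qquad\text{where }\frac\nu\delta\to\infty. \tag{22}$$

For $t<t_1$ we have $X_t/X_0<4$, so (22) gives $U(\delta t)\le o(1)$. Since $U$ is convex, with $U(T)=0$ and $U'(T)=a_1>1$, it follows that $\delta t_1\le T+o(1)<4$.

For the lower bound, note that $y(\tau)<-0.6$ on $[0,\frac12]$. So $X_t$ decreases during this period, and $\delta t_1\ge\frac12$. As $X_{t_1}>X_0$, equation (22) gives $U(\delta t_1)\ge-o(1)$. But $U(\tau)\le-\frac5{12}\tau(T-\tau)$ on $[0,T]$, so $\delta t_1\ge T-o(1)$.

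We conclude that $\delta t_1=T+o(1)$ and that, at time $t_1$,

$$y=a_1+o(1),\qquad V+y=q_1+o(1),\qquad Z=-2T+o(1),\qquad\xi^2=\alpha^2(1+o(1)).$$

In particular, (c) holds.

**The burst.** Inside the box, (21) shows that each of

$$y^2+X,\qquad V+y,\qquad Z+y$$

changes by $O(\nu^2)$ per step. Over the $\lceil\nu^{-3/2}\rceil$ steps after $t_1$, their total change is $o(1)$. By induction, the state remains in the box throughout this window, and

$$y^2+X=a_1^2+o(1),\qquad V+y=q_1+o(1),\qquad Z+y=a_1-2T+o(1). \tag{23}$$

Recall that $1.19<a_1<1.4$. The window begins with three stages.

1. While $y\ge\frac12$, $X$ grows by a factor at least $1+\nu/2$ per step. It starts at the order of a fixed power of $\nu$ and stays bounded. So this stage lasts $O(\nu^{-1}\log\nu^{-1})$ steps.
2. While $|y|<\frac12$, equation (23) gives $X\ge1$, so $y$ drops by at least $\nu/2$ per step. This stage lasts $O(\nu^{-1})$ steps. It is not skipped, because $y$ moves by $O(\nu)$ per step.
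3. Once $y\le-\frac12$, it stays below $-\frac12+o(1)$ for the rest of the window, because it rises by at most $O(\delta)$ per step. Thus $X$ is multiplied by at most $1-\nu/2$ per step. After $O(\nu^{-1}\log\nu^{-1})$ steps we reach a first time $t_2$ in this stage with $\xi^2\le\alpha^2/2$.

The three stages take $o(\nu^{-3/2})$ steps in total, so they fit in the window. The second stage and the bounds defining the box prove (b).

**The return.** At time $t_2$ we have $\xi^2=\frac12\alpha^2(1+o(1))$, so $X=o(1)$. By (23),

$$y=-a_1+o(1),\qquad V+y=q_1+o(1),\qquad Z=2a_1-2T+o(1).$$

Since $z_{t_2}/z_0=1+o(1)$, the coordinates $(q,a)$ of $x_{t_2}$ equal $(q_1,a_1)+o(1)$, and $\alpha(z_{t_2})=\alpha(1+o(1))$. By Lemma 7, $\Pi(D)$ is a compact subset of $\operatorname{int}D$ and $-4\le Z_{t_2}\le-1$. Also $t_2-t_1=o(1/\delta)$. This proves (a).

Between $t_1$ and $t_2$, both $v$ and $z$ increase by $(2a_1+o(1))\ell$. By (20), both partial derivatives of $\frac12R^2$ are at least $\alpha/(3\eta)$ in the box. Hence $\frac12R^2$ increases by at least a constant times $\alpha\ell\asymp z_0^{2n+1}$. The other term of $f_n$ is $O(\alpha^2)=o(\alpha\ell)$ at both times. This proves (d). □

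### C.3 Proof of Theorem 3

By Lemma 8(a), a trajectory from $\mathcal U$ performs infinitely many cycles. Let cycle $j$ start at time $s_j$, and put $\zeta_j=z_{s_j}$. Since $\zeta_j-\zeta_{j+1}\asymp\zeta_j^2$, we have $\zeta_j\asymp1/j$. It follows that $s_{j+1}-s_j\asymp j^{2n-3}$ and $s_j\asymp j^{2n-2}$. Together with Lemma 8(b), this gives

$$z_t\asymp t^{-1/(2n-2)}. \tag{24}$$

By (19) and (20), along the trajectory,

$$f_n(x_t)\asymp\xi_t^2+z_t^{2n},\qquad c\,\xi_t^2\le\|g_t\|^2\le C\big(\xi_t^2+z_t^{4n-2}\big). \tag{25}$$

**Part (i).** By Lemma 8(b), $x_t\to(0,h_*,0,0)$. The loss vanishes at this point, and the Hessian there is $\operatorname{diag}(2/\eta,0,0,0)$. The update for $\sigma$ gives

$$\sum_t\eta h_t\xi_t^2=\sigma_0-h_*,$$

so $\sum_t\xi_t^2<\infty$. By (24) and (25), $\sum_t\|g_t\|^2<\infty$. Since $f_n(x_s)>0$ for every $s$, identity (1) shows that $M^g_{s:T}$ has a positive limit.

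**Part (ii).** By (25) and Lemma 8(b,c), the smallest loss in cycle $j$ is of order $\zeta_j^{2n}$. The largest loss and the largest squared gradient are both of order $\zeta_j^4$. The stated rates follow from (24) and $s_{j+1}\asymp s_j$.

**Part (iii).** Let $t'$ be the time at which the burst of cycle $j$ begins. Let $t$ be the last time in $[t',s_{j+1}]$ at which the loss attains its minimum over this interval. Then $f_n(x_t)\le f_n(x_{t'})$, and every loss in $(t,s_{j+1}]$ is strictly larger than $f_n(x_t)$.

By Lemma 8(d),

$$f_n(x_{s_{j+1}})\ge f_n(x_{t'})+c\,\zeta_j^{2n+1}.$$

The next quiet phase lasts on the order of $\zeta_j^{3-2n}$ steps. By (25) and Lemma 8(c), each of these steps changes the loss by $O(\zeta_j^{4n-2})$. For a small $c'>0$, the loss therefore stays strictly above $f_n(x_{t'})$ for $c'\zeta_j^{3-2n}$ further steps. By (24), $\zeta_j^{3-2n}\asymp t^{1-1/(2n-2)}$. Every cycle supplies such a time $t$, which proves (iii). □
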